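# The Curvature of the Kullback–Leibler Divergence in General Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuh, Kao and Pang expanded the Kullback–Leibler divergence rate of a general hidden Markov model to second order, with the Fisher information $I$ as Hessian. They assumed positive transition densities, three derivatives, and a moment bound on ratios of observation densities. We prove that the rate exists locally and has a second-order expansion in every dominated, geometrically ergodic model whose fully observed chain is regular. Neither positivity nor filter stability is needed. The Hessian is the information rate $J$ obtained by revealing the first and last hidden states, and it can be strictly larger than $I$. The two agree if either the transition density or the observation density is positive. In general, the parameters at which $J-I$ has rank at least $r$ lie on countably many Lipschitz graphs of codimension $r$. We also find a threshold below which the rate exists without moment conditions. Examples show that the codimension and the threshold are sharp, and that neither domination nor geometric ergodicity can be dropped.

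**Keywords:** Fisher information, geometric ergodicity, hidden Markov model, Kullback–Leibler divergence, subadditive ergodic theorem.

## 1 Introduction

The Kullback–Leibler (KL) divergence determines error exponents in testing and underlies likelihood-based model selection. Its use in both areas rests on the fact that, for independent observations, it is locally a quadratic form given by the Fisher information.

In a hidden Markov model (HMM) the divergence is defined by a limit, and even its existence is delicate. Baum and Petrie [1] and Leroux [15] treat finite state spaces. Douc, Moulines and Rydén [10] treat transition densities bounded above and below. Douc and Moulines [8] reach noncompact spaces, assuming a positive observation density, local Doeblin sets and logarithmic moments. Douc, Moulines, Olsson and van Handel [9] avoid the existence question and use geometric ergodicity to bound the divergence away from zero. Smoothness of the limit is studied by Bickel, Ritov and Rydén [4] and by Tadić and Doucet [19], under conditions that make the filter forget exponentially fast.

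We work with the general hidden Markov model (GHMM) of Fuh, Kao and Pang [11]. The hidden state $X_t$ and the observation $Y_t$ take values in standard Borel spaces with $\sigma$-finite measures $Q$ and $\tilde Q$. The pair $Z_t=(X_t,Y_t)$ is a stationary Markov chain with marginal density $\pi_\theta$ and transition density

$$k_\theta(z,z')=p_\theta(x,x')\,f(y';\theta\mid x',y) \tag{1}$$

with respect to $Q\otimes\tilde Q$. The parameter ranges over an open set $\Theta\subset\mathbf R^q$. The likelihood is

$$L(\theta;y_{0:n})=\int\pi_\theta(z_0)\prod_{t=1}^nk_\theta(z_{t-1},z_t)\,Q(dx_0)\cdots Q(dx_n). \tag{2}$$

With $\ell_n=\log L(\theta;Y_{0:n})-\log L(\theta_0;Y_{0:n})$, the KL-divergence is

$$K(\theta,\theta_0)=\lim_{n\to\infty}\ell_n/n\qquad P^\theta\text{-a.s.} \tag{3}$$

Theorem 2 of [11] states that this limit exists for $\theta$ near $\theta_0$ and that

$$K(\theta_0+u,\theta_0)=\tfrac12u^\top I(\theta_0)u+o(|u|^2), \tag{4}$$

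where $I$ is the Fisher information rate. Its hypotheses include $p_\theta>0$, three derivatives, and contraction conditions on those derivatives. They also require moments of the supremum, over hidden states, of a ratio of observation densities. That supremum is infinite in the standard stochastic volatility model. Recent work on model selection [12] relies on the same theorem.

We determine what becomes of (3) and (4) without these assumptions. The limit still exists locally, and it is still asymptotically quadratic. Its Hessian, however, is a matrix $J\ge I$, and (4) can fail. We give a sharp bound on the set of parameters where it does.

Several ingredients have precedents. Subadditivity was applied to HMM likelihoods in [15], and our cutting of hidden paths is a weak form of the upper decoupling of [7]. Bounding a rate by revealing hidden states goes back to Birch [6]. Lemma 1 follows the treatment of information loss by Le Cam and Yang [14]; see also Bickel and Ritov [3]. Filter stability for positive observation densities, which appears in the proof of Theorem 3(ii), is due to van Handel [21] and Tong and van Handel [20].

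Section 2 gives the conditions and results. Section 3 applies them to testing, Section 4 contains examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Main Results

### 2.1 Notations and Conditions

Let $P^\theta$ be the law of the two-sided stationary chain, and let $\tau$ be the shift, so that $Z_t\circ\tau=Z_{t+1}$. Write $P=P^{\theta_0}$, $E=E^{\theta_0}$ and $u=\theta-\theta_0$. The norm $\|\cdot\|_2$ is that of $L^2(P)$. Put

$$\omega=\frac{\pi_\theta(Z_0)}{\pi_{\theta_0}(Z_0)},\qquad \rho_t=\frac{k_\theta(Z_{t-1},Z_t)}{k_{\theta_0}(Z_{t-1},Z_t)},\qquad \Lambda_n=\rho_1\cdots\rho_n .$$

**A1.** Each $P^\theta$ is ergodic, and the laws of $(Z_0,Z_1)$ under the $P^\theta$ are mutually absolutely continuous.

**A2.** There are $C<\infty$, $\lambda\in(0,1)$ and a function $w\ge1$ with $Ew(Z_0)<\infty$ such that, for all $z$, all $n$ and all $|\psi|\le w$,

$$|E_z\psi(Z_n)-E\psi(Z_0)|\le C\lambda^nw(z).$$

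**A3.** As $u\to0$, we have $\pi_\theta\to\pi_{\theta_0}$ in $L^1$. There is a square-integrable score $s_t=s(Z_{t-1},Z_t)$ such that

$$\big\|\sqrt{\rho_1}-1-\tfrac12u^\top s_1\big\|_2=o(|u|), \tag{5}$$

$$K_{\rm full}(\theta):=E^\theta\log\rho_1=\tfrac12E(u^\top s_1)^2+o(|u|^2). \tag{6}$$

**Remark 1.** All three conditions concern the fully observed chain, and both $p_\theta$ and $f$ may vanish. Equation (6) is the desired expansion when nothing is hidden.

One derivative suffices for A3. Suppose that $\pi_\theta\to\pi_{\theta_0}$ in $L^1$, that $\log\rho_1$ is a.s. differentiable at $\theta_0$, and that $|\log\rho_1|\le|u|H(Z_0,Z_1)$. Suppose also that $\iint\pi_\theta k_{\theta'}H^3$ is bounded for $\theta,\theta'$ near $\theta_0$. We have $K_{\rm full}=E[\omega(\rho_1\log\rho_1-\rho_1+1)]$, and both $\rho\log\rho-\rho+1$ and $(\sqrt\rho-1)^2$ are at most $(1+\rho)\log^2\rho$. So (5) and (6) follow by uniform integrability.

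**Remark 2.** A2 is the ergodicity part of condition C1 in [11]. A3 requires finite information in the fully observed chain, which [11] does not list, so the two sets of hypotheses are not formally nested. Models such as GARCH, which have no density (1), are not covered here.

For $B\ge1$, call a transition $(z,z')$ *heavy* if $k_{\theta_0}(z,z')>B\pi_{\theta_0}(z')$. Let $b_n(B)$ be the $P$-probability that $n$ given consecutive transitions are all heavy, with $b_0(B)=1$. Define

$$c_*=\sup_{B\ge1}\ \liminf_{n\to\infty}\ -\frac1n\log b_n(B)\in[0,\infty]. \tag{7}$$

By (5), $E[s_1\mid Z_0]=0$, so $S_n=s_1+\dots+s_n$ is a martingale. Put

$$\mathcal G_n=\sigma(X_0,Y_{0:n},X_n),\qquad R_n=E[\Lambda_n\mid\mathcal G_n],\qquad T_n=E[S_n\mid\mathcal G_n],$$

$$I_n=\operatorname{Var}\big(E[S_n\mid Y_{0:n}]\big),\qquad J_n=\operatorname{Var}(T_n).$$

By Fisher's identity, $I_n$ is the information in $Y_{0:n}$ when the initial law is held fixed. A square-integrable initial score would not change $\lim I_n/n$. The matrix $J_n$ is the information when $X_0$ and $X_n$ are also observed. Clearly $I_n\le J_n$.

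### 2.2 Preliminary Results

We use two elementary facts.

**(F1)** If $\xi_n\ge0$ has mean at most one, then a.s. $\xi_n\le n^2$ for all large $n$, by Borel–Cantelli. Taking $\xi_n=e^{-\ell_n}$ gives $\liminf\ell_n/n\ge0$, $P^\theta$-a.s.

**(F2)** By Pinsker's inequality, the $L^1$ distance between the laws of $Z_{0:m}$ under $P^\theta$ and $P$ is at most $\|\pi_\theta-\pi_{\theta_0}\|_1+\sqrt{2mK_{\rm full}(\theta)}$. Under A3 this tends to zero when $m|u|^2\to0$. In that case, the ratio of the two versions of any marginal or conditional density within $Z_{0:m}$, evaluated at the data, tends to one in probability.

Let $0=t_0<\dots<t_N=n$ and $\mathcal H=\sigma(Y_{0:n},X_{t_0},\dots,X_{t_N})$. Given $\mathcal H$, the segments between these times are independent. Hence

$$E[\Lambda_n\mid\mathcal H]=\prod_{i=1}^NR_{t_i-t_{i-1}}\circ\tau^{t_{i-1}},\qquad E[S_n\mid\mathcal H]=\sum_{i=1}^NT_{t_i-t_{i-1}}\circ\tau^{t_{i-1}}. \tag{8}$$

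The summands are martingale differences, so $J_{m+n}\le J_m+J_n$. By Fekete's lemma and polarization,

$$J=J(\theta_0):=\lim_{n\to\infty}J_n/n \tag{9}$$

exists, and $J\le J_n/n$ for every $n$.

A *local sequence with limit $h$* is a sequence of pairs $(n,\theta)$ with $n\to\infty$ and $\sqrt n\,u\to h$.

**Lemma 1.** *Assume A1–A3. Along a local sequence with limit $h$, the laws of $Z_{0:n}$ under $P^\theta$ and $P$ are mutually contiguous, and*

$$\log R_n=h^\top T_n/\sqrt n-\tfrac12h^\top Jh+o_P(1). \tag{10}$$

*Under $P^\theta$, $\log R_n$ converges in law to $N(\tfrac12h^\top Jh,\,h^\top Jh)$.*

To remove the two endpoints we need conditional densities. Let $\mathcal E$ be generated by all the $Y_t$ and by the $X_t$ with $t\ne0$. Given $\mathcal E$, the state $X_0$ has $Q$-density

$$\kappa^\theta(x)\propto k_\theta(Z_{-1},(x,Y_0))\,k_\theta((x,Y_0),Z_1).$$

Given $\mathcal A\subset\mathcal E$, it therefore has density $\phi^\theta_{\mathcal A}=E^\theta[\kappa^\theta\mid\mathcal A]$. For $n\ge1$ we use the $\sigma$-fields

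$$\mathcal A_n^+=\sigma(Y_{0:n}),\qquad \mathcal B_n^+=\sigma(Y_{0:\infty},X_{n:\infty}),$$

$$\mathcal A_n^-=\sigma(Y_{-n:0}),\qquad \mathcal B_n^-=\sigma(Y_{-\infty:0},X_{-\infty:-n}).$$

The $\mathcal A_n^\pm$ increase and the $\mathcal B_n^\pm$ decrease. By the Markov property, conditioning $X_0$ on $\mathcal B_n^\pm$ is the same as conditioning it on $\mathcal A_n^\pm\vee\sigma(X_{\pm n})$. Put

$$F_n^\theta=\phi^\theta_{\mathcal B_n^+}(X_0),\qquad G_n^\theta=\phi^\theta_{\mathcal A_n^-}(X_0)\circ\tau^n .$$

Then $F_n^\theta G_n^\theta$ is the conditional density of $(X_0,X_n)$ given $Y_{0:n}$, evaluated at the data. Since $\omega R_n$ is the likelihood ratio on $\mathcal G_n$,

$$\ell_n=\log\omega+\log R_n+\log(F_n^{\theta_0}G_n^{\theta_0})-\log(F_n^\theta G_n^\theta). \tag{11}$$

**Lemma 2.** *(a) If $\mathcal A_n\subset\mathcal E$ increases or decreases to $\mathcal A$, then $\phi^\theta_{\mathcal A_n}(X_0)\to\phi^\theta_{\mathcal A}(X_0)\in(0,\infty)$ in $P^\theta$-probability.*

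*(b) Assume A1–A3. For every $\delta>0$ there is $M<\infty$ such that, along every local sequence,*

$$\limsup P^\theta(\ell_n<\log R_n-M)\le\delta .$$

The point of (b) is that $M$ does not depend on $h$, whereas $\log R_n$ has size $h^\top Jh/2$.

### 2.3 Main Results

The first theorem concerns existence. It needs no smoothness, positivity or moments.

**Theorem 1.** *Assume A1. For each $\theta$, one of the following holds.*

*(a) The limit (3) exists and is a constant in $[0,c_*)$.*

*(b) $\liminf\ell_n/n\ge c_*$, $P^\theta$-a.s.*

*Moreover, for each $c\in(0,c_*)$ there is $C_0<\infty$ such that, for all $\theta$ and all integers $m,g\ge1$,*

$$\liminf_{n\to\infty}\frac{\ell_n}n\ \ge\ \frac{E^\theta\min(\ell_m,cg/2)-C_0}{m+1+2g}\qquad P^\theta\text{-a.s.} \tag{12}$$

*If A2 also holds, then $c_*>0$.*

In particular, if $c_*=\infty$, then (3) exists in $[0,\infty]$ for every $\theta$. The next theorem is our main result.

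**Theorem 2.** *Assume A1–A3. Then $K(\theta,\theta_0)$ exists for all $\theta$ in a neighborhood of $\theta_0$, and*

$$K(\theta_0+u,\theta_0)=\tfrac12u^\top J(\theta_0)u+o(|u|^2). \tag{13}$$

It remains to compare $J$ with the Fisher information.

**Theorem 3.** *Assume A1–A3.*

*(i) The limit $I(\theta_0)=\lim I_n/n$ exists, and $I(\theta_0)\le J(\theta_0)$.*

*(ii) If $p_{\theta_0}$ is everywhere positive, or if $f(\cdot\,;\theta_0\mid\cdot,\cdot)$ is everywhere positive, then $I(\theta_0)=J(\theta_0)$.*

*(iii) Suppose that A2 and A3 hold at every point of $\Theta$. For $1\le r\le q$, the set*

$$\{\theta:\operatorname{rank}(J(\theta)-I(\theta))\ge r\}$$

*is covered by countably many Lipschitz graphs of dimension $q-r$.*

Thus either positivity condition gives (4). Without positivity, (4) holds outside a set of Hausdorff dimension at most $q-1$. For a scalar parameter there are at most countably many exceptions.

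## 3 Hypothesis Testing

Fix $0<\epsilon<1$. Let $e_n(\theta)$ be the infimum of $P(A)$ over events $A\in\sigma(Y_{0:n})$ with $P^\theta(A)\ge1-\epsilon$. This is the least type II error in testing $\theta$ against $\theta_0$ at level $\epsilon$.

**Corollary 1.** *Under A1–A3, the following limit exists for all small $u$, and*

$$\lim_{n\to\infty}-\frac1n\log e_n(\theta_0+u)=\tfrac12u^\top J(\theta_0)u+o(|u|^2).$$

This follows from Theorem 2 by the usual Chernoff–Stein argument. The event $\{\ell_n\ge n(K-\delta)\}$ is eventually admissible and has $P$-probability at most $e^{-n(K-\delta)}$. Conversely, every admissible $A$ satisfies $P(A)\ge e^{-n(K+\delta)}(1-\epsilon-o(1))$. So the local error exponent is governed by $J$, even where $J\ne I$.

## 4 Examples

Throughout, $\varepsilon_t$ and $\varepsilon_t'$ are independent standard normal sequences. We write $d(a)=a^2/2+O(a^4)$ for the KL-divergence of a random sign with mean $a$ from a fair sign.

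**Example 1. Stochastic volatility and queues.** Let

$$X_t=aX_{t-1}+\sigma\varepsilon_t',\qquad Y_t=be^{X_t/2}\varepsilon_t,$$

with $\theta=(a,\sigma,b)$, $|a|<1$ and $\sigma,b>0$. A1 is clear, and A2 holds with $w=1+x^2$ by the drift criterion [17, Chapter 16]. Remark 1 applies with $H$ a multiple of $1+x^2+x'^2+y'^2e^{-x'}$. Hence (4) holds at every parameter, although condition C5 of [11] fails.

For a model in which both densities vanish, let $X_t=\max(X_{t-1}+\xi_t,0)$. Here the $\xi_t$ are independent signs, equal to $1$ with probability $\theta\in(0,1/2)$. A1–A3 hold with an exponential $w$ and a constant $H$. If $Y_t$ is *any* fixed function of $X_t$, then (13) holds everywhere, and (4) holds with at most countably many exceptions.

**Example 2. The Hessian can exceed the Fisher information.** We parametrize a standard example of filter instability [2, 20]. Let $\xi_t$ be independent signs with mean $\theta\in(-1,1)$, and put $X_t=(\xi_{t-1},\xi_t)$ and $Y_t=\xi_{t-1}\xi_t$. A1–A3 hold everywhere.

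At $\theta_0=0$ the score $S_n=\xi_1+\dots+\xi_n$ is $\mathcal G_n$-measurable, so $J=1$. Reversing all signs preserves $P$ and the observations but negates $S_n$, so $I=0$. Adjoining an independent $N(\theta,1)$ observation at each time gives an identifiable model with $I=1$ and $J=2$.

Now take $q$ independent copies with separate parameters. Then $\operatorname{rank}(J-I)\ge r$ whenever $r$ coordinates of $\theta$ vanish. So the dimension in Theorem 3(iii) is optimal.

**Example 3. The threshold $c_*$ is sharp.** Let $n_j=j!$ for $j\ge2$. The hidden states are $o$ and the pairs $(j,i)$ with $1\le i\le n_j$. From $o$ the chain jumps to $(j,n_j)$ with probability $e^{-n_j}$, and otherwise stays at $o$. After a jump it counts down to $(j,1)$ and returns to $o$. Let

$$Y_t=\theta\mu(X_t)+\varepsilon_t,\qquad \mu(o)=1,\quad \mu(j,1)=n_j,\quad \mu(j,i)=0\ \ (i>1).$$

A1 holds, and A2 holds with $w(o)=1$ and $w(j,i)=e^{i/2}$. Take $\theta_0=2$ and $\theta=0$.

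If $\nu$ is the stationary mass of $o$, then $(j,i)$ has mass $\nu e^{-n_j}$. For $B=1/\nu$ no transition into $o$ is heavy. Thus $b_n(B)\le\sum_{n_j\ge n}n_je^{-n_j}$, and $c_*\ge1$. For $n=n_j-2$, the single hidden path starting at $(j,n_j)$ gives $\ell_n\le n_j-\log\nu$. Hence $\liminf\ell_n/n\le1$.

Next take $n=\lfloor\sqrt j\rfloor n_j$. The probability that $X_{0:n}$ meets an excursion of index larger than $j$ is smaller than any exponential in $n$. If it meets none, then $\sum_{t=0}^n\mu(X_t)\ge n-n_j$. So the event $A_n=\{\sum_{t=0}^nY_t\le n^{2/3}\}$ has $P(A_n)\le e^{-2n+o(n)}$. For $a<2$, the probabilities

$$P^\theta(A_n,\ \ell_n\le an)\le e^{an}P(A_n)$$

are summable along this subsequence, while $A_n$ eventually holds $P^\theta$-a.s. Hence $\limsup\ell_n/n\ge2$.

The limit (3) therefore does not exist. Theorem 1 then gives $\liminf\ell_n/n=c_*=1$.

**Example 4. No subgeometric rate can replace A2.** Let $\epsilon_n\to0$ be positive, and let $(a_j)_{j\ge1}$ be dense in $[-1,1]$. Take independent stationary chains $\xi^j_t\in\{0,1\}$. At each step, with probability $\delta_j=1/(j+1)$, chain $j$ is redrawn from the Bernoulli law with mean $q_j$. Choose $0<q_j\le2^{-j}$ so that

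$$2q_j(1-\delta_j)^n\le2^{-j}e^{-n\epsilon_n}\quad\text{for all }n.$$

Let $X_t$ be the a.s. finite set $\{j:\xi_t^j=1\}$, and let $Y_t=\theta+\sum_ja_j\xi_t^j+\varepsilon_t$. Both densities in (1) are positive, and A1 and A3 hold. The mean total variation distance from stationarity after $n$ steps is at most $e^{-n\epsilon_n}$.

Take $\theta_0=0$. The sum $Y_1+\dots+Y_n$ has variance $O(n)$, and its covariance with $S_n=\varepsilon_1+\dots+\varepsilon_n$ is $n$. So $\liminf I_n/n>0$.

On the other hand, $L(0;\cdot)\ge q_j(1-\delta_j)^nL_j$, where $L_j$ is the likelihood with $\theta+a_j\xi_t^j$ replaced by $a_j$. By (F1), the growth rate of $\log(L(\theta;\cdot)/L_j)$ is at most the corresponding fully observed rate $\frac12E(\theta+a_j\xi_0^j-a_j)^2$. Therefore, for every $j$,

$$\limsup\ell_n/n\le-\log(1-\delta_j)+(\theta-a_j)^2+q_j\qquad P^\theta\text{-a.s.}$$

Thus $K(\theta,0)=0$ for all $|\theta|<1$, and (13) fails.

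**Example 5. Without domination there may be no quadratic expansion.** This example uses a random walk in random scenery, a device employed in filtering by van Handel [22]. Let $X_t(i)$ and $\xi_t$, for $t,i\in\mathbf Z$, be independent signs. The $\xi_t$ have mean $\theta_1$, the $X_t(0)$ have mean $\theta_2$, and all others are fair. Observe

$$Y_t=\Big(\xi_t,\ \big(X_t(i)X_{t-1}(i+\xi_t)\big)_{i\in\mathbf Z}\Big).$$

The chain $(X_t,Y_t)$ reaches stationarity in two steps. At $\theta_0=0$ its one-step likelihood ratio is $(1+\theta_1\xi_t)(1+\theta_2X_t(0))$. However, it has no transition density with respect to a product measure.

Put $W_t=\xi_1+\dots+\xi_t$. The data $Y_{1:n}$ determine the products $X_t(0)X_0(W_t)$, and under $P$ they are independent of $X_0$. So the KL-divergence of $Y_{1:n}$ is

$$nd(\theta_1)+E^\theta\sum_x\Delta(N_x).$$

Here $N_x$ counts the visits of $W_{0:n}$ to $x$, and $\Delta(N)$ is the divergence for $N$ signs with mean $\theta_2$ seen up to a common reversal. The chain rule and the $\chi^2$ bound give

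$$Nd(\theta_2)-\log2\le\Delta(N)\le Nd(\theta_2),\qquad \Delta(N)\le\log\cosh(N\theta_2^2)\le N^2\theta_2^4/2 .$$

If $\theta_1=0$, the walk visits $o(n)$ sites on average, so the rate is $d(\theta_2)$. If $\theta_1\ne0$, then $E^\theta\sum_xN_x^2\le2(n+1)/|\theta_1|$, so the upper and lower rates are within $\theta_2^4/|\theta_1|$ of $d(\theta_1)$. At each of $(a,0)$, $(0,a)$, $(a,a)$ and $(a,-a)$ the rates are therefore $a^2/2+O(|a|^3)$. By the parallelogram law, no quadratic form takes these values.

## 5 Conclusion

In a dominated, geometrically ergodic GHMM, the KL-divergence inherits a quadratic expansion from the fully observed chain. Its Hessian is the information rate $J$ with revealed endpoints. Filter stability enters only in identifying $J$ with the Fisher information, and this identification can fail only on countably many Lipschitz hypersurfaces. We have not treated the reversed divergence $K(\theta_0,\theta_0+u)$ or the size of the remainder in (13).

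## Appendix: Proofs of the Main Results

We prove the theorems first. Lemmas 1 and 2 are proved in Section A.4, independently of the theorems.

### A.1 Proof of Theorem 1

If $c_*=0$, alternative (b) follows from (F1). Otherwise fix $c\in(0,c_*)$, and choose $B$ such that

$$C_1:=1+B^2\sum_{l\ge1}le^{cl}b_{l-1}(B)<\infty.$$

In Steps 1–4, "a.s." refers to $P^\theta$.

*Step 1: a subadditive process.* Let $\gamma_t$ be the conditional $P^\theta$-density of $Y_t$ given $Y_{-\infty:t-1}$, evaluated at the data. Put $\gamma_{a,b}=\gamma_a\cdots\gamma_{b-1}$. This is the conditional density of $Y_{a:b-1}$ given the earlier observations. So for every $\psi\ge0$,

$$E^\theta\big[\psi(Y_{a:b-1})/\gamma_{a,b}\big]\le\int\psi\,d\tilde Q^{\otimes(b-a)} . \tag{14}$$

Define $\Gamma_{a,b}=L(\theta_0;Y_{a:b-1})/\gamma_{a,b}$, with $\Gamma_{a,a}=1$. By (14),

$$E^\theta\Gamma_{a,b}\le1,\qquad\text{and}\qquad E^\theta[\Gamma_{a,b}e^{\ell_m}]\le1\ \text{ if }a\le0\le m<b. \tag{15}$$

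Set

$$M_{a,b}=\max_{a\le a'\le b'\le b}e^{c(b'-a')}\Gamma_{a',b'}\ \ge1 .$$

Let $L^\sharp$ be the integral (2) at $\theta_0$, restricted to paths all of whose transitions are heavy. Put

$$D_t=1+B^2\sum_{i\le t<j}e^{c(j-i)}L^\sharp(Y_{i:j-1})/\gamma_{i,j}.$$

This sequence is stationary, and $E^\theta D_t\le C_1$ by (14). We claim that

$$M_{a,b}\le D_t\,M_{a,t}\,M_{t,b}\qquad(a\le t\le b). \tag{16}$$

All three factors are at least one, so only intervals $[a',b')$ with $a'<t<b'$ need attention. Cut a path on such an interval at its nonheavy transitions, and let $[i,j)$ be the piece containing $t$. At the at most two cuts bordering this piece, bound $k_{\theta_0}(z,z')$ by $B\pi_{\theta_0}(z')$. The integral then factorizes:

$$L(\theta_0;Y_{a':b'-1})\le B^2\sum_{a'\le i\le t<j\le b'}L(\theta_0;Y_{a':i-1})\,L^\sharp(Y_{i:j-1})\,L(\theta_0;Y_{j:b'-1}),$$

where an empty likelihood equals one. Multiplying by $e^{c(b'-a')}/\gamma_{a',b'}$ proves (16).

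Thus $\log(D_aM_{a,b})$ is a stationary, nonnegative, integrable subadditive process. Kingman's theorem [13], applied in both time directions, gives a constant $\alpha\ge0$ such that a.s.

$$\lim_n\frac{\log M_{0,n}}n=\lim_n\frac{\log M_{-n,0}}n=\alpha=\inf_n\frac{E^\theta\log(D_0M_{0,n})}n. \tag{17}$$

Here we also used $n^{-1}\log D_{-n}\to0$, which follows from (F1).

*Step 2: the lower limit.* Let $\chi_n=\gamma_{0,n+1}/L(\theta;Y_{0:n})$. This is the density of the law of $(Y_{-\infty:-1},Y_{0:n})$ with respect to the product of its two marginals. So it is a nonnegative martingale, and a.s. bounded, under the product of the laws of $Z_{-\infty:-1}$ and $Z_{0:\infty}$.

The measure $P^\theta$ has density $k_\theta(Z_{-1},Z_0)/\pi_\theta(Z_0)$ with respect to that product. Hence $\sup_n\chi_n<\infty$ a.s. Since $\ell_n=-\log\Gamma_{0,n+1}-\log\chi_n$, (17) gives

$$\liminf\ell_n/n\ge c-\alpha\qquad\text{a.s.} \tag{18}$$

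*Step 3: the upper limit when $\alpha>0$.* Fix $\epsilon\in(0,1/2)$ and put $\delta=\alpha\epsilon/4$. For some $l_0$, the event

$$\{\log M_{0,l}\ge(\alpha-\delta)l\ \text{ for all }l\ge l_0\}$$

has positive probability. By Birkhoff's theorem for $\tau^{-1}$, a.s. for every large $n$ there is $m\in[\epsilon n,2\epsilon n]$ with

$$\log M_{-m,n+m}\ge(\alpha-\delta)(n+2m)\ge\alpha(n+m)+\delta n .$$

By (16) and (17), both $\log M_{0,n+m}$ and $\log M_{-m,n}$ are at most $\alpha(n+m)+o(n)$. So for large $n$, an interval $[a,b)$ attaining $M_{-m,n+m}$ must have $a<0$ and $b>n$. For this interval,

$$\log\Gamma_{a,b}\ge\alpha n-c(1+4\epsilon)n .$$

Apply (15) and (F1) to the average of $\Gamma_{a,b}e^{\ell_n}$ over the $n^2$ pairs with $-n\le a<0$ and $n<b\le2n$. Eventually $\Gamma_{a,b}e^{\ell_n}\le n^4$ for all these pairs. Hence $\limsup\ell_n/n\le c-\alpha+4c\epsilon$. Letting $\epsilon\to0$ and using (18), we obtain $\ell_n/n\to c-\alpha$ a.s.

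If $\alpha>0$ for some $c<c_*$, alternative (a) follows. Otherwise (18) gives (b).

*Step 4: proof of (12).* Let $n=m+1+2g$. For $-g\le a\le b\le m+1+g$, put $\xi_{a,b}=\Gamma_{a,b}e^{\ell_m}$ if $a\le0$ and $b>m$. Put $\xi_{a,b}=\Gamma_{a,b}$ otherwise; in that case $n-(b-a)>g$. Therefore

$$e^{-cn}M_{-g,m+1+g}\le e^{-\min(\ell_m,cg/2)}\sum_{a,b}e^{-c(n-b+a)/2}\xi_{a,b}.$$

By (15), the sum has mean at most $(1-e^{-c/2})^{-2}$. Jensen's inequality and (17) give

$$n\alpha\le cn-E^\theta\min(\ell_m,cg/2)+C_0,\qquad C_0=\log C_1-2\log(1-e^{-c/2}).$$

Together with (18), this proves (12).

*Step 5: A2 implies $c_*>0$.* Let $\psi_B(z)=E_z[w(Z_1);\,(Z_0,Z_1)\text{ heavy}]$. By A2, $\psi_B\le C_2w$ with $C_2$ independent of $B$. By dominated convergence, $E\psi_B(Z_0)\to0$ as $B\to\infty$. So for large $B$ and $g$,

$$E_z\psi_B(Z_g)\le E\psi_B(Z_0)+CC_2\lambda^gw(z)\le w(z)/2 .$$

Iteration gives $b_{N(g+1)}(B)\le2^{-N}Ew(Z_0)$. Hence $c_*\ge(\log2)/(g+1)$. ∎

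### A.2 Proof of Theorem 2

*Existence.* Take $\theta$ so close to $\theta_0$ that $K_{\rm full}(\theta)<c_*$. Both $1/R_m$ and $R_m/\Lambda_m$ have $P^\theta$-mean one. So $\log R_m$ and $\log(\Lambda_m/R_m)$ have integrable negative parts. Their sum has mean $mK_{\rm full}(\theta)$, and hence both are integrable.

By (8), the log likelihood ratio of $(Y_{0:Nm},X_0,X_m,\dots,X_{Nm})$ is

$$\ell'_N=\log\omega+\sum_{i=0}^{N-1}\log R_m\circ\tau^{im}.$$

We have $E^\theta\exp(\ell_{Nm}-\ell_N')=1$. By (F1) and Birkhoff's theorem, $\liminf\ell_n/n$ is a.s. at most a random variable with mean $m^{-1}E^\theta\log R_m$.

For $m=1$ this mean is $K_{\rm full}(\theta)<c_*$, which excludes alternative (b) of Theorem 1. So $K(\theta,\theta_0)$ exists, and for every $m$,

$$mK(\theta,\theta_0)\le E^\theta\log R_m=mK_{\rm full}(\theta)-E\big[\omega R_m\Psi(\Lambda_m/R_m)\big], \tag{19}$$

where $\Psi(x)=x\log x-x+1\ge0$.

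It suffices to prove (13) along sequences with $u\to0$ and $u/|u|\to v$.

*Upper bound.* Fix $m$, and let $\Delta=E[\,|\rho_1-1|\mid Z_0]$. Pinsker's inequality and (6) give $E[\omega\Delta^2]=O(|u|^2)$. Condition (5) gives $E\Delta^2=O(|u|^2)$ and $E\Delta/|u|\to E|v^\top s_1|$. By Cauchy–Schwarz,

$$|E[(\omega-1)\Delta]|\le\big(E|\omega-1|\big)^{1/2}\big(E[(\omega+1)\Delta^2]\big)^{1/2}=o(|u|).$$

For fixed $t$, the variable $\omega\Lambda_{t-1}(\rho_t-1)/|u|$ converges in $P$-probability to $v^\top s_t$. By stationarity of $P^\theta$, its $L^1(P)$ norm is $E[\omega\Delta]/|u|$, which tends to $E|v^\top s_t|$. So the convergence holds in $L^1(P)$.

Summing over $t\le m$ gives $\omega(\Lambda_m-1)/|u|\to v^\top S_m$ in $L^1(P)$. Conditioning on $\mathcal G_m$ gives $\omega(R_m-1)/|u|\to v^\top T_m$. Consequently,

$$|u|^{-2}\,\omega R_m\Psi(\Lambda_m/R_m)\to\tfrac12\big(v^\top(S_m-T_m)\big)^2\qquad\text{in probability.}$$

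The limit has mean $\frac12v^\top(mJ_1-J_m)v$, where $J_1=E[s_1s_1^\top]$. Fatou's lemma, (6) and (19) now yield

$$\limsup K(\theta,\theta_0)/|u|^2\le v^\top J_mv/(2m).$$

Let $m\to\infty$.

*Lower bound.* Since $K\ge0$, we may assume that $\sigma^2:=v^\top Jv>0$. Fix $\delta\in(0,1/2)$ and take $M$ from Lemma 2(b). For $A>0$ put $m=\lfloor A^2/|u|^2\rfloor$. Then $(m,\theta)$ is a local sequence with limit $Av$.

By Lemma 1, $\log R_m$ converges under $P^\theta$ to $N(A^2\sigma^2/2,A^2\sigma^2)$. Since $M$ does not depend on $A$, every sufficiently large $A$ satisfies

$$\liminf P^\theta\big(\ell_m\ge(1-\delta)A^2\sigma^2/2\big)\ge1-2\delta .$$

The negative part of $\ell_m$ has mean at most $E^\theta e^{-\ell_m}=1$. Fix $c\in(0,c_*)$, and apply (12) with a fixed $g\ge A^2\sigma^2/c$. This gives

$$\liminf\frac{K(\theta,\theta_0)}{|u|^2}\ge(1-2\delta)(1-\delta)\frac{\sigma^2}2-\frac{1+C_0}{A^2}.$$

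Let $A\to\infty$ and then $\delta\to0$. ∎

### A.3 Proof of Theorem 3

Fix a unit vector $v$. The variables $(v^\top S_n)^2/n$ converge in law by the martingale central limit theorem [5], and their means equal the mean of the limit. So they are uniformly integrable. By Jensen's inequality, the squares of conditional expectations of $v^\top S_n/\sqrt n$ are uniformly integrable too.

**Proof of (i).** Let $\bar I=\limsup v^\top I_mv/m$. We may assume that $\bar I>0$. Fix $\epsilon\in(0,\bar I)$, and let $\Phi$ be $E[v^\top S_m\mid Y_{0:m}]/\sqrt m$ clipped to $[-A,A]$. Choose $A$, independently of $m$, so that

$$\iota_m:=E\Phi^2\ge v^\top I_mv/m-\epsilon .$$

Clipping also gives $E[\Phi\,v^\top S_m]\ge\sqrt m\,\iota_m$. By A2,

$$\big|E[\Phi\mid Z_{-\infty:-t}]-E\Phi\big|\le A\min\{2,\,C\lambda^tw(Z_{-t})\}.$$

The $L^2$ norm of the left side is therefore $O(\lambda^{t/2})$, uniformly in $m$.

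Let $g=\lceil\sqrt m\rceil$, $N=\lfloor n/(m+g)\rfloor$ and $\Phi_n^*=\sum_{i=0}^{N-1}\Phi\circ\tau^{i(m+g)}$. Each summand is uncorrelated with the scores that follow its block. The preceding bound controls its covariances with earlier scores and earlier summands. So, for a constant $C_3$ independent of $m$ and $n$,

$$\operatorname{Cov}(\Phi_n^*,v^\top S_n)\ge N(\sqrt m\,\iota_m-C_3),\qquad\operatorname{Var}\Phi_n^*\le N(\iota_m+C_3\lambda^{g/2}).$$

Since $\Phi_n^*$ is a function of $Y_{0:n}$, Cauchy–Schwarz gives

$$\liminf_n\frac{v^\top I_nv}n\ge\frac{(\sqrt m\,\iota_m-C_3)_+^2}{(m+g)(\iota_m+C_3\lambda^{g/2})}.$$

Let $m\to\infty$ along a sequence attaining $\bar I$. The lower limit of the right side is at least $\bar I-\epsilon$. Hence $v^\top I_nv/n$ converges, and polarization gives the matrix limit. Finally, $I\le J$ because $I_n\le J_n$. ∎

Parts (ii) and (iii) rest on one criterion. For positive random variables put $d_\theta(U,V)=E^\theta\min\{1,|\log(U/V)|\}$, and define

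$$\eta_m(\theta)=\sup_{n\ge m}\Big\{d_\theta(F_n^\theta,F_m^\theta)+d_\theta(G_n^\theta,\,G_m^\theta\circ\tau^{n-m})\Big\}.$$

This quantity does not involve $\theta_0$. By Lemma 2(a), $\eta_m(\theta)\to0$ for each $\theta$.

**Lemma 3.** *Assume A1–A3. Suppose that a sequence of pairs $(m,\theta)$, with $\theta\ne\theta_0$, satisfies*

$$m\to\infty,\qquad m|u|^2\to0,\qquad u/|u|\to v,\qquad\eta_m(\theta)\to0 .$$

*Then $(J(\theta_0)-I(\theta_0))v=0$.*

*Proof.* Let $n=\lfloor|u|^{-2}\rfloor$. Then $n\ge m$ eventually, and $(n,\theta)$ is a local sequence with limit $v$. Write

$$\frac{F_n^\theta}{F_n^{\theta_0}}=\frac{F_n^\theta}{F_m^\theta}\cdot\frac{F_m^\theta}{F_m^{\theta_0}}\cdot\frac{F_m^{\theta_0}}{F_n^{\theta_0}}.$$

Each factor tends to one in $P$-probability. For the first we use $\eta_m(\theta)\to0$ and contiguity, for the second (F2), and for the third $\eta_m(\theta_0)\to0$. The same argument applies to $G_n$, using the last $m+1$ sites.

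By (10) and (11),

$$v^\top T_n/\sqrt n=\ell_n+\tfrac12v^\top Jv+o_P(1).$$

The variable $\ell_n$ is a function of $Y_{0:n}$. Clipping both sides and using uniform integrability, we see that the $L^2$ distance from $v^\top T_n/\sqrt n$ to the functions of $Y_{0:n}$ tends to zero. The square of this distance is $v^\top(J_n-I_n)v/n$. By (i), $v^\top(J-I)v=0$. Since $J-I\ge0$, the claim follows. ∎

**Proof of (ii).** Let $\zeta_n^\theta$ be the conditional density of $(X_0,X_n)$ given $Y_{0:n}$, divided by the product of its marginals and evaluated at the data. Then

$$\zeta_n^\theta=\frac{\phi^\theta_{\mathcal B_n^+}(X_0)}{\phi^\theta_{\mathcal A_n^+}(X_0)},\qquad\zeta_n^\theta\circ\tau^{-n}=\frac{\phi^\theta_{\mathcal B_n^-}(X_0)}{\phi^\theta_{\mathcal A_n^-}(X_0)} . \tag{20}$$

Hence, for either sign,

$$\beta_n(\theta):=2E^\theta(1-1/\zeta_n^\theta)_+=E^\theta\big\|\phi^\theta_{\mathcal B_n^\pm}-\phi^\theta_{\mathcal A_n^\pm}\big\|_{L^1(Q)} .$$

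We first show that $\beta_n(\theta_0)\to0$, omitting the superscript $\theta_0$. By (20) and Lemma 2(a), $\zeta_n\to\zeta^+$ and $\zeta_n\circ\tau^{-n}\to\zeta^-$ in probability. Thus $\zeta^-\circ\tau^n\to\zeta^+$, and so $(\zeta^-\circ\tau-\zeta^-)\circ\tau^n\to0$ in probability. Stationarity gives $\zeta^-\circ\tau=\zeta^-$. By ergodicity, $\zeta^-$ is a constant.

Let $\phi$ and $\phi^*$ be the conditional densities of $X_0$ given $Y_{-\infty:0}$ and given $\mathcal T=\bigcap_n\mathcal B_n^-$. Then $\phi^*(X_0)=\zeta^-\phi(X_0)$ a.s. Since $X_0$ has density $\phi^*$ given $\mathcal T$, this means that $\phi^*=\zeta^-\phi$ on $\{\phi^*>0\}$, up to a $Q\otimes P$-null set. If $\phi$ vanishes on $\{\phi^*=0\}$, integration gives $\zeta^-=1$.

To check this, note that $\phi^*=E[\phi_{\mathcal B_n^-}\mid\mathcal T]$. So $\{\phi^*=0\}\subset\{\phi_{\mathcal B_n^-}=0\}$ up to a null set, for every $n$.

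- If $p_{\theta_0}>0$, then $\phi_{\mathcal B_1^-}(x)$ vanishes only where $f(Y_0;\theta_0\mid x,Y_{-1})=0$. There $\phi(x)=0$ as well.
- If $f>0$, then $\phi_{\mathcal B_n^-}(x)$ vanishes only where the $n$-step density $p_{\theta_0}^{(n)}(X_{-n},x)$ does. Let $\nu$ be the law of $X_0$. By A2, the $\nu$-measure of this set has mean at most $C\lambda^nEw(Z_0)$. So $\nu\{\phi^*=0\}=0$ a.s. This suffices, because $\phi$ vanishes almost everywhere on the set where $d\nu/dQ=0$.

Thus $\zeta_n\to1$ in probability, and $\beta_n(\theta_0)\to0$.

Next we bound $\eta_m$ by $\beta_m$, for any $\theta$. Suppose that $\mathcal A_m^\pm\subset\mathcal A\subset\mathcal B_m^\pm$. Jensen's inequality gives $E^\theta\|\phi^\theta_{\mathcal A}-\phi^\theta_{\mathcal A_m^\pm}\|_{L^1(Q)}\le\beta_m(\theta)$. Therefore

$$E^\theta\big|\phi^\theta_{\mathcal A}(X_0)/\phi^\theta_{\mathcal B_m^\pm}(X_0)-1\big|\le E^\theta\big\|\phi^\theta_{\mathcal A}-\phi^\theta_{\mathcal B_m^\pm}\big\|_{L^1(Q)}\le2\beta_m(\theta).$$

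Apply this to $\mathcal B_n^+$ and $\mathcal A_n^-$ for $n\ge m$, and use $\min\{1,|\log x|\}\le2|x-1|$. The triangle inequality gives $\eta_m(\theta)\le12\beta_m(\theta)$.

By (F2), each $\beta_m$ is continuous at $\theta_0$. Given a unit vector $v$, we can therefore choose $0<t_m<1/m$ with $\beta_m(\theta_0+t_mv)\to0$. Lemma 3 gives $(J-I)v=0$. ∎

**Proof of (iii).** We use the standard cone argument for rectifiability [16, Chapter 15]. Suppose that $J(\theta_0)-I(\theta_0)$ has rank at least $r$. It is then positive definite on some coordinate subspace $W$ of dimension $r$. For a large integer $A$, its kernel meets the closed cone

$$\mathcal C=\{v:|v_W|\ge A|v_{W^\perp}|\}$$

only at zero. Put $\Theta_{i,m}=\{\theta:\eta_m(\theta)\le1/i\}$.

We claim that there is an $i$ such that, for every $m\ge i$, the point $\theta_0$ is not an accumulation point of $\Theta_{i,m}\cap(\theta_0+\mathcal C)$. Otherwise, for each $i$ we could choose $m_i\ge i$ and $\theta_i\in\Theta_{i,m_i}\cap(\theta_0+\mathcal C)$ with

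$$0<m_i|\theta_i-\theta_0|^2<1/i .$$

Along a subsequence the directions of $\theta_i-\theta_0$ converge to a unit vector in $\mathcal C$. Lemma 3 puts this vector in the kernel, a contradiction.

Fix such an $i$. Since $\eta_m(\theta_0)\to0$, there is $m\ge i$ with $\theta_0\in\Theta_{i,m}$. Hence, for some integer $l$, the point $\theta_0$ belongs to

$$\big\{\theta\in\Theta_{i,m}:\ \theta'-\theta\notin\mathcal C\ \text{ for all }\theta'\in\Theta_{i,m}\text{ with }0<|\theta'-\theta|<1/l\big\}.$$

There are countably many such sets, indexed by $(W,A,i,m,l)$. Divide each into countably many pieces of diameter less than $1/l$. The difference $v$ of two distinct points in one piece satisfies $|v_W|<A|v_{W^\perp}|$. So each piece lies on the graph of a Lipschitz map from $W^\perp$ to $W$. When $r=q$, each piece has at most one point. ∎

### A.4 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.**

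*Step 1: the Markov expansion.* We recall a classical computation [18]. Fix $m$. Let $r_1>0$ be a function of $u$ and $Z_{0:m}$ such that

$$E[r_1\mid Z_0]=1,\qquad\big\|\sqrt{r_1}-1-\tfrac12u^\top\sigma_1\big\|_2=o(|u|)$$

for some $\sigma_1\in L^2$. Let $r_i$ and $\sigma_i$ be the shifts by $\tau^{(i-1)m}$. The $\sigma_i$ are stationary martingale differences, and they are ergodic by A2. So they obey the central limit theorem [5].

Suppose that $N\to\infty$ with $N|u|^2$ bounded, and put $\Sigma=NE(u^\top\sigma_1)^2$. Then

$$\sum_{i=1}^N\log r_i=u^\top\sum_{i=1}^N\sigma_i-\tfrac12\Sigma+o_P(1). \tag{21}$$

To see this, let $W_i=\sqrt{r_i}-1$, and let $E_i$ denote expectation given $Z_{-\infty:(i-1)m}$. Orthogonality gives

$$\sum(W_i-E_iW_i)=\tfrac12u^\top\sum\sigma_i+o_P(1).$$

We have $2E_iW_i=-E_iW_i^2$. By the ergodic theorem, both $\sum W_i^2$ and $\sum E_iW_i^2$ equal $\Sigma/4+o_P(1)$. Also $\max|W_i|\to0$ in probability. Expanding $\log r_i=2\log(1+W_i)$ to second order proves (21).

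With $m=1$, this gives

$$\log\Lambda_n=h^\top S_n/\sqrt n-\tfrac12h^\top J_1h+o_P(1). \tag{22}$$

Since $\omega\to1$ in probability, Le Cam's first lemma gives mutual contiguity.

*Step 2: bounded likelihood ratios.* Let $\chi(x)=1+\frac12\sin2x$, and put

$$\tilde\rho_t=\frac{\chi(u^\top s_t)}{E[\chi(u^\top s_t)\mid Z_{t-1}]},\qquad\tilde\Lambda_n=\prod_{t=1}^n\tilde\rho_t,\qquad\tilde R_n=E[\tilde\Lambda_n\mid\mathcal G_n].$$

Then $1/3\le\tilde\rho_t\le3$, and $\|\tilde\rho_t-1-u^\top s_t\|_2=o(|u|)$ by dominated convergence. For fixed $m$, boundedness gives $\|\tilde\Lambda_m-1-u^\top S_m\|_2=o(|u|)$. Conditioning and taking square roots, we obtain

$$\big\|\tilde R_m^{1/2}-1-\tfrac12u^\top T_m\big\|_2=o(|u|). \tag{23}$$

In particular, (22) also holds for $\tilde\Lambda_n$. Both $\Lambda_n$ and $\tilde\Lambda_n$ have mean one and a limit law with mean one, so they are uniformly integrable. Therefore

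$$E|R_n-\tilde R_n|\le E|\Lambda_n-\tilde\Lambda_n|\to0. \tag{24}$$

*Step 3: revealing every $m$th state.* Let $N=\lfloor n/m\rfloor$ and $\mathcal H=\mathcal G_n\vee\sigma(X_m,\dots,X_{Nm})$. Put

$$U_{n,m}=E[S_n\mid\mathcal H],\qquad V_{n,m}=E[\tilde\Lambda_n\mid\mathcal H].$$

The factorization (8) also holds for $\tilde\Lambda_n$, and the final incomplete block is negligible. So for fixed $m$, (21) and (23) give

$$\log V_{n,m}=h^\top U_{n,m}/\sqrt n-h^\top J_mh/(2m)+o_P(1),$$

and $U_{n,m}/\sqrt n$ converges in law to $N(0,J_m/m)$. Since $T_n=E[U_{n,m}\mid\mathcal G_n]$,

$$\lim_nE|U_{n,m}-T_n|^2/n=\operatorname{tr}(J_m/m-J).$$

The right side tends to zero as $m\to\infty$. Hence $T_n/\sqrt n$ converges in law to $N(0,J)$.

*Step 4: removing the intermediate states.* Put $\xi_n=h^\top T_n/\sqrt n-\frac12h^\top Jh$. If $m\to\infty$ slowly enough, then $V_n:=V_{n,m}$ satisfies $\log V_n-\xi_n\to0$ in probability. As in Step 2, the $V_n$ are uniformly integrable. Since $\min(e^{\xi_n},A)$ is $\mathcal G_n$-measurable,

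$$\limsup E\big|V_n-E[V_n\mid\mathcal G_n]\big|\le2\limsup E\big|V_n-\min(e^{\xi_n},A)\big| .$$

The right side tends to zero as $A\to\infty$. As $E[V_n\mid\mathcal G_n]=\tilde R_n$, (24) gives $R_n-e^{\xi_n}\to0$ in probability. This proves (10).

Finally, $\omega R_n$ is the likelihood ratio on $\mathcal G_n$. Le Cam's third lemma gives the limit law under $P^\theta$. ∎

**Proof of Lemma 2.** (a) Apply the forward or backward martingale convergence theorem for each $x$, and then dominated convergence in $x$. This gives $\phi^\theta_{\mathcal A_n}\to\phi^\theta_{\mathcal A}$ in $L^1(Q\otimes P^\theta|_{\mathcal E})$.

The joint law of $X_0$ and the variables generating $\mathcal E$ has density $\kappa^\theta$ with respect to this product measure. So the values at $X_0$ converge in probability. A conditional density evaluated at its own variable is a.s. positive and finite.

(b) We bound the last two terms of (11). Let $m=\lfloor\sqrt n\rfloor$. By (a) and contiguity, $F_n^{\theta_0}/F_m^{\theta_0}\to1$ in $P^\theta$-probability. By (F2), the total variation distance between the laws of $F_m^{\theta_0}$ under $P^\theta$ and $P$ tends to zero. Hence the $P^\theta$-law of $\log F_n^{\theta_0}$ converges to the $P$-law of its limit in (a). This law does not depend on the local sequence. The same holds for $\log G_n^{\theta_0}$, using the last $m+1$ sites.

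For every $\mathcal A\subset\mathcal E$, conditioning on $\mathcal E$ gives $E^\theta[\phi^\theta_{\mathcal A}(X_0)/\kappa^\theta(X_0)]\le1$. Therefore

$$P^\theta\big(\phi^\theta_{\mathcal A}(X_0)>A^2\big)\le A^{-1}+P^\theta\big(\kappa^\theta(X_0)>A\big).$$

The variable $\kappa^\theta(X_0)$ involves only three sites. By (F2), the upper limit of the right side is at most $A^{-1}+P(\kappa^{\theta_0}(X_0)\ge A)$. This bound applies to both $F_n^\theta$ and $G_n^\theta$. It tends to zero as $A\to\infty$ and does not depend on the local sequence.

Since $\log\omega\to0$ in $P^\theta$-probability, the claim follows from (11). ∎
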